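# Agent-by-Agent Policy Iteration and the Limits of Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discounted problems in which several agents control a linear system, observe its state, and minimize a common cost. Agent-by-agent policy iteration seeks a policy that no single agent can improve. By analogy with coordinate descent, positive definite quadratic and smooth strictly convex problems have been proposed as classes where such a policy might be guaranteed to be optimal. We show that there is no such guarantee, even up to a constant factor. For every discount factor, we construct an analytic, strongly convex problem on which the algorithm, started from a constant policy, never approaches the optimal cost. We then show that arbitrarily poor agent-by-agent optimal policies exist in *every* problem with quadratic cost growth in which no agent can alone reproduce the team's effect on the state. This includes completely decoupled linear-quadratic-Gaussian problems. For linear-quadratic problems and policies with bounded loss, we find the exact discount factor threshold for this behavior. It is at most $1/m$ for $m$ agents. Finally, we prove that with Gaussian noise and analytic convex cost, every continuous agent-by-agent optimal policy is optimal.

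## 1. MULTIAGENT PROBLEM FORMULATION - LINEAR SYSTEMS

We consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad k=0,1,\ldots,\tag{1.1}$$
with state in $\mathbb R^n$. The control $u=(u_1,\ldots,u_m)\in\mathbb R^p$ is unconstrained, and its $m\ge2$ components, which may be vectors, belong to different agents. The disturbances are independent copies of a random vector $w$ with zero mean and finite second moment, possibly $w=0$. We assume that $A+BL_0$ is stable for some matrix $L_0$. The stage cost $g$ is continuous and satisfies
$$c_1\big(|x|^2+|u|^2\big)\le g(x,u)\le c_2\big(1+|x|^2+|u|^2\big)\tag{1.2}$$
for some $c_1,c_2>0$. Up to an additive constant, every strongly convex function with Lipschitz gradient qualifies.

A policy is a Borel function $\mu:\mathbb R^n\to\mathbb R^p$. For a discount factor $\alpha\in(0,1)$, its cost function and Q-factors are
$$J_\mu(x_0)=E\Big\{\sum_{k=0}^\infty\alpha^kg\big(x_k,\mu(x_k)\big)\Big\},\qquad Q_\mu(x,u)=g(x,u)+\alpha E\big\{J_\mu(Ax+Bu+w)\big\}.$$
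We call $\mu$ *admissible* if $J_\mu(x)/(1+|x|^2)$ is bounded. By Eq. (1.2), this implies $\alpha^kE|x_k|^2\to0$. The policy $L_0x$ is admissible, so the optimal cost satisfies $J^*(x)=O(1+|x|^2)$.

### 1.1. The Standard and Agent-by-Agent Algorithms

Standard policy iteration (PI) obtains $\mu^{k+1}(x)$ by minimizing $Q_{\mu^k}(x,\cdot)$. It converges to $J^*$ from any admissible $\mu^0$, because $J_{\mu^k}$ is at most the cost of acting optimally for $k$ stages and using $\mu^0$ afterwards.

The *agent-by-agent PI* algorithm of Bertsekas [Ber19] repeats multiagent rollout instead. It starts from $\mu^k(x)$ and minimizes $Q_{\mu^k}(x,\cdot)$ once over each of $u_1,\ldots,u_m$ in turn. An admissible policy $\mu$ is *agent-by-agent optimal* if, at every $x$, no change in one component of $\mu(x)$ reduces $Q_\mu(x,\cdot)$. If $w$ has a density, the Q-factors are continuous and coercive in $u$, so the minima are attained. Otherwise our statements refer to whichever iterates exist.

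We will also allow some joint minimization. Let $\mathcal G$ be a family of groups of agents that covers all the agents. For $G\in\mathcal G$, let $V_G$ be the subspace of controls whose components outside $G$ are zero. A *move* replaces $u$ by a point of $u+V_G$ for some $G\in\mathcal G$. An admissible $\mu$ is *$\mathcal G$-optimal* if, at every $x$, no move from $\mu(x)$ reduces $Q_\mu(x,\cdot)$.

By *$\mathcal G$-PI* we mean any method that reaches $\mu^{k+1}(x)$ from $\mu^k(x)$ by finitely many moves, none of which increases $Q_{\mu^k}(x,\cdot)$. With single-agent groups, this includes agent-by-agent PI with any ordering, any tie-breaking rule, and any number of sweeps. Since $g\ge0$, the usual monotonicity argument gives the cost improvement property
$$J_{\mu^{k+1}}(x)\le Q_{\mu^k}\big(x,\mu^{k+1}(x)\big)\le J_{\mu^k}(x).\tag{1.3}$$

### 1.2. The Convex Case

For finite problems, Prop. 4.1 of [Ber19] shows that agent-by-agent PI ends at an agent-by-agent optimal policy. Example 4.1 there, a static coordination problem, shows that this policy may be suboptimal. The discussion after that example suggests seeking a guarantee of optimality where coordinate descent has one, and names positive definite quadratic problems and differentiable strictly convex problems.

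There is support for this suggestion. Radner [Rad62] proved such a result for static convex teams. Moreover, an agent-by-agent optimal $\mu$ is optimal if componentwise minima of $Q_\mu(x,\cdot)$ are global minima ([Ber20], Prop. 5.1), as happens for a linear policy in a linear-quadratic problem. This last condition, however, involves $J_\mu$, which need not be convex even when the problem is.

The purpose of this paper is to determine what convexity of the problem itself provides.

(a) It does not make agent-by-agent PI converge to the optimum, even from a constant base policy (Section 2).

(b) Under a rank condition on $B$, *no* cost satisfying Eq. (1.2), no noise distribution, and no discount factor makes agent-by-agent optimality imply optimality within any factor (Section 3).

(c) In linear-quadratic problems, among policies with $J_\mu-J^*$ bounded, the implication holds below an explicit discount factor and fails above it (Section 4).

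(d) With Gaussian noise and analytic convex cost, the implication holds for continuous policies (Section 5).

### 1.3. Coupling Through the Policy

The following finite example shows the mechanism. A policy can couple agents that the problem leaves uncoupled.

**Example 1.1 (Decoupled Agents)**

Each agent has its own state and control in $\{0,1\}$, and its next state equals its control. The stage cost is $u_1+\cdots+u_m$, so $J^*=0$. Let $\mu$ apply $(0,\ldots,0)$ when all the agents' states agree, and $(1,\ldots,1)$ otherwise. Then $J_\mu$ is $0$ in the first case and $m$ in the second. An agent that switches from 1 to 0 saves one unit, but makes the next states disagree, which costs $\alpha m$. Thus $\mu$ is agent-by-agent optimal if and only if $\alpha\ge1/m$.

This example is a Markov version of Abreu's stick-and-carrot strategies [Abr86], and we borrow that idea in Sections 3 and 4. Punishments triggered by noisy signals go back to Green and Porter [GrP84]. Steering the state to a widely spaced set, so that it remains recognizable despite noise, is familiar from Witsenhausen's counterexample [Wit68], [MiS99].

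Nonlinear Markov equilibria are known in games with conflicting objectives; see Tsutsui and Mino [TsM90] for a linear-quadratic differential game, and Dutta and Sundaram [DuS93] for discontinuous strategies. In finite horizon games and teams, additional equilibria can arise from memory and from the information structure [BaO99], [SBY23]. Our setting has a common cost, perfect state information, and state feedback. With a finite horizon and quadratic cost, backward induction would leave only the optimal policy. We are not aware of earlier results of the form (a)-(d) for the infinite horizon.

## 2. AGENT-BY-AGENT POLICY ITERATION FROM A CONSTANT POLICY

We first show that the algorithm can create the harmful coupling by itself. Coordinate descent may be fast at some states and slow at others. The resulting difference in cost forms a barrier, which the controls of the slow states can never cross.

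In this section, ties are resolved in favor of the current component, as in [Ber19], and otherwise in favor of the smallest minimizer.

> **Proposition 2.1: (Failure from a Constant Base Policy)** For every $\alpha\in(0,1)$ and $\eta>0$, there is a two-agent problem with stable $A$, nonsingular Gaussian noise, and a real-analytic, strongly convex cost with Lipschitz gradient, such that agent-by-agent PI from some constant policy $\mu^0$ satisfies
> $$J^*(0)\le\eta,\qquad J_{\mu^k}(0)\ge1\quad\text{for all }k.$$

**Proof:** We first treat a scalar system with a small discount factor $\beta$. Let $c=103$, let the next state be $u_1+w$ with $w\sim N(0,\epsilon^2)$, and let
$$g(x,u)=x^2+|u|^2+c\sqrt{(u_1-u_2)^2+\rho(x)^2},\qquad 
\rho(x)=\epsilon+\frac{x-1+\sqrt{(x-1)^2+\epsilon^2}}{2c\beta}.$$
The function $\rho$ is convex, analytic, and at least $\epsilon$, with bounded first and second derivatives. Hence $g$ has the stated properties. The base policy is $\mu^0\equiv(y_0,y_0)$, where $y_0=1+\beta/10$.

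We take $\beta$ below a sufficiently small absolute constant, and then take $\epsilon$ small. The symbol $o(1)$ denotes terms that vanish as $\epsilon\to0$ with $\beta$ fixed, uniformly in $k$ and in the states and controls considered. In particular, $\beta c\rho(x)=(x-1)^++o(1)$.

Define
$$q(x)=x^2+c\rho(x),\quad f_x(u)=g(x,u)-q(x),\quad D_k=J_{\mu^k}-q,\quad W_k(y)=\beta E\{J_{\mu^k}(y+w)\}.$$
Then $f_x(u)\ge|u|^2$, $f_x(0)=0$, and $Q_{\mu^k}(x,u)=q(x)+f_x(u)+W_k(u_1)$. Moreover,
$$D_k(x)=f_x\big(\mu^k(x)\big)+W_k\big(\mu_1^k(x)\big),\qquad W_k(y)=\beta y^2+(y-1)^++\beta E\{D_k(y+w)\}+o(1).\tag{2.1}$$
Both $D_k$ and $W_k$ are nonnegative, and they are nonincreasing in $k$ by Eq. (1.3).

*Step 1: Bounds at all states.* The function $D_0$ is constant, and Eq. (2.1) gives $(1-\beta)D_0=(2+\beta)y_0^2+\beta/10+o(1)$. Thus
$$D_0=2+3.5\beta+O(\beta^2)+o(1)\le2+4\beta,\qquad W_0(y_0)=D_0-2y_0^2\le4\beta.$$
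It follows that $|\mu^k(x)|^2\le2+4\beta$.

Agent 2 minimizes $f_x(u_1,\cdot)$. Its choice lies between $0$ and $u_1$, and with $z=u_1-u_2$ it satisfies $c|z|/\sqrt{z^2+\rho(x)^2}=2|u_2|\le3$. Therefore, for all $k$ and $x$,
$$|\mu_1^k(x)|\le\tfrac32,\qquad|\mu_2^k(x)|\le1+\beta,\qquad|\mu_1^k(x)-\mu_2^k(x)|\le\rho(x).\tag{2.2}$$
Equation (2.1) also gives $W_k(y)\le5\beta$ for $|y|\le1+\beta$.

*Step 2: The states $x\ge1+\beta/40$ improve quickly.* Here $\rho(x)\ge1/(40c)$, so $\partial^2f_x/\partial u_1^2\le\gamma$, where $\gamma=2+40c^2$. Strong convexity gives $|\nabla f_x|^2\ge4f_x$. For $k\ge1$, the derivative $\partial f_x/\partial u_2$ vanishes at $\mu^k(x)$. Hence
$$\min_yf_x\big(y,\mu_2^k(x)\big)\le(1-2/\gamma)f_x\big(\mu^k(x)\big).$$
The minimizing $y$ lies between $0$ and $\mu_2^k(x)$, so $W_k(y)\le5\beta$. Since this $y$ is available to agent 1, Eq. (1.3) yields
$$D_{k+1}(x)\le(1-2/\gamma)D_k(x)+5\beta.$$
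Consequently there is an absolute constant $N$ such that, for small $\beta$,
$$D_N(x)\le1/10\qquad\text{for all }x\ge1+\beta/40.\tag{2.3}$$

*Step 3: Meanwhile, the controls at the states $x\le1$ barely change.* Fix $x\le1$ and write $y_k=\mu_1^k(x)$. Here $\rho(x)=o(1)$, so $\mu_2^k(x)=y_k+o(1)$ and $f_x(u)=|u|^2+c|u_1-u_2|+o(1)$. Thus
$$D_k(x)=2y_k^2+W_k(y_k)+o(1),\tag{2.4}$$
and the minimization by agent 1 gives
$$y_{k+1}^2+y_k^2+c|y_{k+1}-y_k|+W_k(y_{k+1})\le D_k(x)+o(1).\tag{2.5}$$
By Eq. (2.2), $|y_{k+1}^2-y_k^2|\le3|y_{k+1}-y_k|$, so
$$100|y_{k+1}-y_k|\le W_k(y_k)-W_k(y_{k+1})+o(1).\tag{2.6}$$
Since $W_k\ge W_{k+1}$, we can sum and telescope to obtain $100|y_k-y_0|\le W_0(y_0)+o(1)\le5\beta$ for $k\le N$. Hence $y_k\in[1+\beta/20,\,1+3\beta/20]$ for $k\le N$.

In particular, Eq. (2.3) applies at $y_N+w$ with probability $1-o(1)$. Equations (2.1) and (2.4) now give, for all $k\ge N$ and $x\le1$,
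$$D_k(x)\le D_N(x)\le2+1.85\beta+O(\beta^2)+o(1)\le2+2\beta.\tag{2.7}$$

*Step 4: The barrier is permanent.* We show by induction on $k\ge N$ that $\mu_1^k(x)\ge1-\beta/20$ for all $x\le1$. Suppose this holds for $k$. Then $D_k\ge1.9$ on $(-\infty,1]$ by Eq. (2.4).

Fix $x\le1$. Equations (2.4) and (2.7) give $W_k(y_k)\le3\beta$, so Eq. (2.6) gives $y_{k+1}\ge1-\beta/10$. If $y_{k+1}<1-\beta/20$, then $y_{k+1}+w\le1$ with probability $1-o(1)$. The left side of Eq. (2.5) is then at least
$$(1+\beta)(1-\beta/10)^2+(1-\beta/20)^2+1.9\beta-o(1)=2+2.6\beta+O(\beta^2)-o(1).$$
This contradicts Eq. (2.7) and completes the induction.

We conclude that $J_{\mu^k}(0)\ge|\mu^k(0)|^2\ge1$ for all $k$. On the other hand, the zero policy has cost $o(1)$ from state $0$.

*Step 5: An arbitrary discount factor.* Choose $d$ so that $\beta=\alpha^d$ is small enough. Use the state $\xi=(\xi^1,\ldots,\xi^d)$, with next state
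$$(\xi^2,\ldots,\xi^d,u_1)+w,\qquad w\sim N\big(0,(\epsilon^2/d)I\big),$$
and stage cost
$$\frac1d\sum_{i=1}^d\alpha^{i-1}(\xi^i)^2+|u|^2+c\sqrt{(u_1-u_2)^2+\rho(\xi^1)^2}.$$
A control $u_1$ reaches the first coordinate after $d$ stages, with accumulated noise $N(0,\epsilon^2)$. On the way, it contributes $\beta u_1^2$ plus a constant to the expected discounted quadratic state cost, as in the scalar problem.

Under a policy that depends only on $\xi^1$, the residue classes of stages modulo $d$ evolve separately. The Q-factor at $(\xi,u)$ therefore equals the scalar Q-factor at $(\xi^1,u)$ plus a function of $\xi$. By induction, the algorithm generates the scalar iterates, applied to $\xi^1$. Thus $J_{\mu^k}(0)\ge|\mu^k(0)|^2\ge1$, and the zero policy again has cost $o(1)$. **Q.E.D.**

The failure is due to the dynamics. If we keep the same $g$ and set $B=0$, the algorithm becomes ordinary coordinate descent and converges to the optimal control at every state.

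## 3. SUBOPTIMAL POLICIES FOR ARBITRARY COST FUNCTIONS

The preceding cost was specially chosen, so one may hope that a narrower class of costs behaves better. We now show that, under a rank condition, every cost satisfying Eq. (1.2) admits poor agent-by-agent optimal policies. The method is to impose artificial control constraints that no move has an incentive to violate.

> **Lemma 3.1: (Self-Enforcing Constraints)** Let $U(x)\subset\mathbb R^p$ be sets with closed graph, and call $\mu$ *feasible* if $\mu(x)\in U(x)$ for all $x$. Let $\mu^0$ be admissible and feasible, and let $\underline J\ge0$ be a Borel function. Assume that:
>
> (1) Every admissible feasible policy satisfies $J_\mu\ge\underline J$.
>
> (2) If a move leads from $u\in U(x)$ to $\tilde u\notin U(x)$, then
> $$g(x,\tilde u)+\alpha E\{\underline J(Ax+B\tilde u+w)\}>J_{\mu^0}(x).$$
>
> Then all iterates of $\mathcal G$-PI from $\mu^0$ are feasible. Moreover, there is a feasible $\mathcal G$-optimal policy $\bar\mu$ with $J_{\bar\mu}\le J_{\mu^0}$.

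**Proof:** Let $\mu$ be feasible with $J_\mu\le J_{\mu^0}$. By (1) and (2), any move out of $U(x)$ reaches a Q-factor larger than $J_{\mu^0}(x)\ge Q_\mu(x,\mu(x))$. Together with Eq. (1.3), this proves the first assertion by induction.

For the second, we use the following special case of [FKZ12], Section 4. A discounted problem with closed constraint graph, weakly continuous transitions, and a continuous cost $g\ge c_1|u|^2$ has an optimal stationary Borel policy, whose cost satisfies Bellman's equation. Let $\bar\mu$ be such a policy for the constraints $U(x)$. Then $J_{\bar\mu}\le J_{\mu^0}$. By Bellman's equation, no move within $U(x)$ reduces the Q-factor at $\bar\mu(x)$, and by the preceding paragraph neither does a move out of $U(x)$. **Q.E.D.**

Our base policies will be built from piecewise affine functions, with finitely many semialgebraic pieces in each ball. When $w$ has a density, we smooth them as follows. The boundaries of the pieces form a closed null set. Choose a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ that vanishes near this set and equals 1 outside a closed set $Z$ of small Lebesgue measure. Multiplication by $\chi$ makes the function $C^\infty$. Since the density is integrable, for any given $\eta>0$ we can arrange that
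$$P(y+w\in Z)\le\eta\qquad\text{for all }y.\tag{3.1}$$
When $w$ has no density, we put $\chi\equiv1$ and $Z=\emptyset$.

A set has *density zero* if the fraction that it occupies of the ball $\{|x|\le t\}$ tends to zero as $t\to\infty$.

> **Proposition 3.1: (Arbitrarily Poor Agent-by-Agent Optimal Policies)** Assume that $BV_G\ne\operatorname{range}(B)$ for all $G\in\mathcal G$. For every $\alpha\in(0,1)$ and $C>0$, there are a $\mathcal G$-optimal policy $\bar\mu$, an admissible policy $\mu^0$, and a set $\bar S$ of density zero, such that
> $$J_\mu(x)\ge C\ \text{ for all }x,\qquad J_\mu(x)\ge C(1+|x|^2)\ \text{ for all }x\notin\bar S,\tag{3.2}$$
> both for $\mu=\bar\mu$ and for every iterate $\mu$ of $\mathcal G$-PI from $\mu^0$. The policy $\mu^0$ keeps $E|x_k|^2$ bounded, and it is $C^\infty$ if $w$ has a density.

The assumption holds if $B$ has full column rank and no group contains all the agents. Thus even joint minimization by any $m-1$ agents does not help. It also holds for single agents with scalar controls whenever $B$ has rank at least 2.

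**Proof:** Let $Y=\operatorname{range}(B)$ and $Y_G=BV_G$. Let $B^\dagger$ be the pseudoinverse, so that $\Pi=BB^\dagger$ is the orthogonal projection on $Y$. Choose $v\in Y$ with $\operatorname{dist}(v,Y_G)\ge2$ for all $G$. Put $F=A+BL_0$, and let $|\cdot|_*$ be a Euclidean norm in which $F$ is a contraction.

We will choose a small $\epsilon\le1/(1+|v|)$, then a large $K\ge1$, and finally a large $r\ge1$ and a small $\eta$. The constants $a,b_i,\lambda_i$ below do not depend on $K$, $r$, or $\eta$.

*Step 1: A sparse set of targets.* We construct $\Lambda_1\subset Y$ and $R_1\ge3$ such that
$$\operatorname{dist}(z-\tilde z,Y_G)>4,\qquad\operatorname{dist}(y,\Lambda_1)\le\epsilon(R_1+|y|),\tag{3.3}$$
for all distinct $z,\tilde z\in\Lambda_1$, all $G$, and all $y\in Y$.

Take a finite $\epsilon/2$-net $\mathcal N$ in $\{y\in Y\mid1\le|y|\le2\}$. For $j=j_0,j_0+1,\ldots$, with $j_0\ge2$, and for each $y\in\mathcal N$, add one point $2^jy+tv$. For each earlier point and each $G$, the first condition in Eq. (3.3) excludes an interval of values of $t$ of length at most 4. Hence some $t\in[0,\,4|\mathcal G||\mathcal N|j+1]$ is allowed.

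For large $j_0$, we always have $|tv|\le\epsilon2^{j-1}$. The second condition then holds for $|y|\ge2^{j_0}$, and a large $R_1$ covers the remaining $y$. All points of $\Lambda_1$ have norm at least 2, and $O(\log t)$ of them have norm at most $t$.

Now put
$$\Lambda=r\Lambda_1,\qquad R=rR_1,\qquad\nu(x)=R+|x|,\qquad S=\{x\mid\operatorname{dist}(\Pi x,\Lambda)\le r\}.$$
The set $S$ is closed and has density zero, and $|x|\ge r$ on $S$.

*Step 2: The base policy.* Let $[y]$ be a nearest point of $\Lambda$ to $y$, with ties resolved by a fixed enumeration. Define $\mu^0=\chi\hat\mu$, where
$$\hat\mu(x)=\begin{cases}L_0x+B^\dagger\big([\Pi Fx]-\Pi Fx\big)&\text{if }x\in S,\\ B^\dagger\big([K\nu(x)v]-\Pi Ax\big)&\text{if }x\notin S.\end{cases}$$
Write $y(x)=Ax+B\mu^0(x)$. Then $\Pi y(x)\in\Lambda$ for $x\notin Z$. By Eq. (3.3), the target $z=[K\nu(x)v]$ lies within $K\nu(x)$ of $K\nu(x)v$, so
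$$\operatorname{dist}(z,Y_G)\ge K\nu(x)\qquad\text{for all }G.\tag{3.4}$$

Let $\psi(x)=R^2+|x|_*^2$. On $S\setminus Z$ we have $|y(x)-Fx|\le\epsilon(R+|Fx|)$. Hence, for small $\epsilon$, there are $b_1\ge1$ and $\lambda_1<1$ such that
$$\begin{aligned}&|\mu^0(x)|^2+\psi(y(x))\le b_1K^2\psi(x)&&\text{for all }x,\\&|\mu^0(x)|^2\le b_1\psi(x),\quad\psi(y(x))\le\lambda_1\psi(x)+b_1R^2&&\text{for }x\in S\setminus Z.\end{aligned}\tag{3.5}$$
Put $M=4b_1K^2$. Let $\Psi$ equal $\psi$ on $S\setminus Z$, $M\psi$ outside $S\cup Z$, and $M^2\psi$ on $Z$. By Eqs. (1.2) and (3.5), $g(x,\mu^0(x))\le b_2\Psi(x)$.

Fix $\delta\in(0,1]$ with $(1+\delta)\lambda_1<1$. Let $\Omega_y$ be the event that $|w|>r$ or $y+w\in Z$. Its probability tends to zero, uniformly in $y$, as $r\to\infty$ and $\eta\to0$. Also,
$$E\psi(y+w)=\psi(y)+E|w|_*^2,\qquad\psi(y)\ge r^2,\qquad\psi(y+w)\le2\psi(y)(1+|w|_*^2).$$
Since $|w|_*^2$ is integrable, for a given $K$ and all large $r$ and small $\eta$ we obtain $P(\Omega_y)\le1/2$ and
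$$E\Psi(y+w)\le\begin{cases}(1+\delta)\psi(y)&\text{if }\Pi y\in\Lambda,\\(1+\delta)M\psi(y)&\text{for all }y.\end{cases}$$
Combining this with Eq. (3.5) in each of the three regions gives
$$E\Psi\big(y(x)+w\big)\le\lambda_2\Psi(x)+2b_1R^2,\qquad\lambda_2=\max\{\tfrac12,(1+\delta)\lambda_1\}<1.$$
As $R^2\le\Psi$, it follows that $E\Psi(x_k)\le\big(1+2b_1/(1-\lambda_2)\big)\Psi(x_0)$ for all $k$. Thus $\mu^0$ is admissible, it keeps $E|x_k|^2$ bounded, and
$$J_{\mu^0}(x)\le b_3K^2\nu(x)^2\qquad\text{for }x\notin\bar S:=S\cup Z.\tag{3.6}$$

*Step 3: The constraints.* For $x\in\bar S$, let $U(x)=\mathbb R^p$. For $x\notin\bar S$, let $U(x)$ consist of the controls $u$ such that
$$|\Pi(Ax+Bu)-z|\le2r\quad\text{for some }z\in\Lambda\text{ satisfying Eq. (3.4)}.$$
The graph is closed, because $\bar S$ is closed and $\Lambda$ is locally finite. The policy $\mu^0$ is feasible.

Take $K\ge2+2|A|$. For $x\notin\bar S$ and $u\in U(x)$, we have $|Bu|\ge K\nu(x)-2r-|Ax|\ge K\nu(x)/2$. Hence $g(x,u)\ge aK^2\nu(x)^2$, where $a=c_1/(4|B|^2)$. Condition (1) of Lemma 3.1 therefore holds with $\underline J=aK^2\nu^2$ outside $\bar S$ and $\underline J=0$ on $\bar S$.

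To verify condition (2), let $x\notin\bar S$, and let a move by group $G$ lead from $u\in U(x)$, with target $z$, to $\tilde u\notin U(x)$. Put $\tilde y=Ax+B\tilde u$. Then $\operatorname{dist}(\Pi\tilde y-z,Y_G)\le2r$, and:

(a) $\Pi\tilde y$ is farther than $2r$ from $z$, since $\tilde u\notin U(x)$.

(b) $\Pi\tilde y$ is farther than $2r$ from every other point of $\Lambda$, by Eq. (3.3).

(c) $|\tilde y|\ge K\nu(x)-2r$, by Eq. (3.4).

Outside the event $\Omega_{\tilde y}$, it follows that $\tilde y+w\notin\bar S$ and, since $R\ge3r$, that $\nu(\tilde y+w)\ge K\nu(x)$. Hence
$$\alpha E\{\underline J(\tilde y+w)\}\ge\tfrac12\alpha aK^4\nu(x)^2.$$
This exceeds the bound (3.6) once $K^2>2b_3/(\alpha a)$, so Lemma 3.1 applies.

Finally, take $aK^2\ge\max\{C,c_1\}$. Every feasible policy then satisfies the second inequality in Eq. (3.2). It also satisfies $J_\mu\ge c_1r^2$ outside $Z$, and hence $J_\mu\ge\alpha c_1r^2/2$ everywhere. This gives the first inequality for large $r$. **Q.E.D.**

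The proof also gives a lower bound for repeated multiagent rollout. Truncate the problem to $N$ stages with zero terminal cost, and use $\mu^0$ at every stage. Our function $\underline J$ bounds the cost of a single stage. Hence the rollout policy is feasible at stage $j$ whenever its base policy is feasible at stages $j$ and $j+1$. After $N-1$ rounds of multiagent rollout, the cost from $x\notin\bar S$ is therefore still at least $C(1+|x|^2)$. Standard rollout brings it below $J^*(x)+1$ in a number of rounds that does not depend on $N$.

## 4. THE DISCOUNT FACTOR THRESHOLD - LINEAR-QUADRATIC PROBLEMS

The preceding construction works for small $\alpha$ because each deviation leads to a much larger loss. We now exclude such escalation by considering policies with *bounded loss*, meaning that $D_\mu=J_\mu-J^*$ is bounded. This is the class in which the sup-norm theory of standard PI applies.

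Let $g$ be a positive definite quadratic form. By linear-quadratic theory, the optimal policy is linear, $\mu^*(x)=Lx$, and $Q_{\mu^*}(x,Lx+e)=J^*(x)+e'He$ for a positive definite matrix $H$. In this section $F=A+BL$, and all distances in $\mathbb R^p$ refer to the norm $\|e\|=(e'He)^{1/2}$.

For admissible $\mu$, with $e_\mu(x)=\mu(x)-Lx$, we have
$$Q_\mu(x,Lx+e)=J^*(x)+\|e\|^2+\alpha E\{D_\mu(Fx+Be+w)\},\qquad D_\mu(x_0)=E\Big\{\sum_{k=0}^\infty\alpha^k\|e_\mu(x_k)\|^2\Big\}.\tag{4.1}$$
The second identity follows by telescoping, which gives the inequality "$\le$" for every policy. Thus a policy has bounded loss if and only if $e_\mu$ is bounded.

Define
$$\theta=1-\max_{\|e\|=1}\ \min_{G\in\mathcal G}\operatorname{dist}(e,V_G)^2.\tag{4.2}$$
This is the fraction of $\|e\|^2$ that the best single move is guaranteed to remove.

> **Proposition 4.1: (Sharp Threshold)**
>
> (a) Let $\alpha<\theta$. Then every $\mathcal G$-optimal policy with bounded loss is optimal. Moreover, let $\mu^0$ have bounded loss and put $\Delta_k=\sup_xD_{\mu^k}(x)$. If $\mathcal G$-PI begins each improvement with a best move at each state, then $\Delta_{k+1}\le(1-\theta+\alpha)\Delta_k$. For two agents and single-agent groups, agent-by-agent PI in a fixed order satisfies $\Delta_{k+1}\le(1-\theta+\alpha)\Delta_{k-1}$ for $k\ge1$.
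>
> (b) Let $\alpha>\theta$, and let $B$ have full column rank. For every $C>0$, there are a $\mathcal G$-optimal policy $\bar\mu$ and a policy $\mu^0$, both with bounded loss, such that
> $$J_\mu(x)\ge J^*(x)+C\qquad\text{for all }x,$$
> both for $\mu=\bar\mu$ and for every iterate $\mu$ of $\mathcal G$-PI from $\mu^0$. The policy $\mu^0$ is $C^\infty$ if $w$ has a density.

**Proof:** (a) Let $\Delta=\sup D_\mu<\infty$. Some move takes $e_\mu(x)$ to a point $\tilde e$ with $\|\tilde e\|^2\le(1-\theta)\|e_\mu(x)\|^2\le(1-\theta)\Delta$. By Eq. (4.1), the resulting Q-factor is at most $J^*(x)+(1-\theta+\alpha)\Delta$. If $\mu$ is $\mathcal G$-optimal, this gives $\Delta\le(1-\theta+\alpha)\Delta$, so $\Delta=0$. With Eq. (1.3), it also gives the first rate.

Now consider two agents in a fixed order, and the move just described for $\mu=\mu^k$. If it belongs to agent 1, the same bound holds for $D_{\mu^{k+1}}(x)$. If it belongs to agent 2, we use the fact that $\mu^k(x)$ minimizes $Q_{\mu^{k-1}}(x,\cdot)$ over the second component. This gives
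$$D_{\mu^{k+1}}(x)\le D_{\mu^k}(x)\le(1-\theta)\Delta_k+\alpha\Delta_{k-1}.$$
Since $\Delta_k\le\Delta_{k-1}$, the second rate follows.

(b) Let $e^*$ attain the maximum in Eq. (4.2). Since $\theta<1$, each $V_G$ is a proper subspace. Let $\epsilon\in(0,1/10)$ be small. The constants implicit in $O(\cdot)$ below depend only on $\alpha$.

Choose a lattice $\Lambda_1\subset\mathbb R^p$ that comes within $\epsilon$ of every point and has no nonzero point in any $V_G$. The image of $\mathbb Z^p$ under almost any sufficiently small matrix will do. Choose $\delta\in(0,\epsilon)$ such that
$$\operatorname{dist}(z,V_G)>4\delta\qquad\text{for all }G\text{ and all }z\in\Lambda_1\text{ with }0<\|z\|\le5.\tag{4.3}$$
Put $\Lambda=K\Lambda_1$ and $r=\delta K$, with $K$ so large that $P(\|B^\dagger w\|>r)\le\epsilon^2$. Let $S=\{x\mid\operatorname{dist}(B^\dagger x,\Lambda)\le r\}$. Under the control $Lx+e$, the image of the next state under $B^\dagger$ is $B^\dagger Fx+e+B^\dagger w$.

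For $t\in\{4\epsilon,1\}$, let $U_t(x)$ consist of the controls $Lx+e$ for which some $z\in\Lambda$ satisfies
$$\|B^\dagger Fx+e-z\|\le2r,\qquad\|z-B^\dagger Fx-tKe^*\|\le\epsilon K.\tag{4.4}$$
These inequalities imply $\|e-tKe^*\|\le3\epsilon K$.

Let $t(x)=4\epsilon$ on $S$ and $t(x)=1$ elsewhere. With $[\cdot]$ denoting a nearest point of $\Lambda$, define
$$\mu^0(x)=Lx+\chi(x)\Big(\big[B^\dagger Fx+t(x)Ke^*\big]-B^\dagger Fx\Big),$$
using $\eta=\epsilon^2$ in Eq. (3.1). Let $U(x)$ be $\mathbb R^p$ on $Z$, $U_1(x)\cup U_{4\epsilon}(x)$ on $S\setminus Z$, and $U_1(x)$ elsewhere. The graph is closed, and $\mu^0$ is feasible.

We have $\|e_{\mu^0}\|\le5\epsilon K$ on $S$ and $\|e_{\mu^0}\|\le(1+\epsilon)K$ everywhere, so $\mu^0$ has bounded loss. Under $\mu^0$, the event $x_k\notin S$, for $k\ge1$, requires $x_{k-1}\in Z$ or $\|B^\dagger w_{k-1}\|>r$. If $x_0\notin Z$, its probability is at most $2\epsilon^2$. By Eq. (4.1),
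$$D_{\mu^0}\le\big(1+O(\epsilon)\big)K^2\ \text{ outside }Z,\qquad D_{\mu^0}\le O(\epsilon^2)K^2\ \text{ on }S\setminus Z.\tag{4.5}$$

Condition (1) of Lemma 3.1 holds with $\underline J=J^*+\underline D$, where $\underline D$ equals $(1-3\epsilon)^2K^2$ outside $S\cup Z$, $\epsilon^2K^2$ on $S\setminus Z$, and $0$ on $Z$.

For condition (2), let $x\notin Z$, and let a move by $G$ lead from $Lx+e\in U_t(x)\subset U(x)$ to $Lx+\tilde e\notin U(x)$. We must show that
$$\|\tilde e\|^2+\alpha E\{\underline D(Fx+B\tilde e+w)\}>D_{\mu^0}(x).\tag{4.6}$$
If $\|\tilde e\|>2K$, this follows from Eq. (4.5). Otherwise, let $z$ be as in Eq. (4.4). The point $B^\dagger Fx+\tilde e$ is farther than $2r$ from $z$. If it were within $2r$ of another lattice point $\tilde z$, we would have $\|\tilde z-z\|\le5K$ and $\operatorname{dist}(\tilde z-z,V_G)\le4r$, contrary to Eq. (4.3).

The next state therefore lies outside $S\cup Z$ with probability at least $1-2\epsilon^2$. The left side of Eq. (4.6) is thus at least $\|\tilde e\|^2+(\alpha-O(\epsilon))K^2$. For $x\in S$, this suffices by Eq. (4.5). For $x\notin S$, we have $t=1$ and
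$$\|\tilde e\|\ge\operatorname{dist}(e,V_G)\ge\big(\sqrt{1-\theta}-3\epsilon\big)K.$$
The left side is then at least $(1-\theta+\alpha-O(\epsilon))K^2$. Since $\alpha>\theta$, Eq. (4.6) holds for small $\epsilon$.

Lemma 3.1 now applies. The policies it yields satisfy $D_\mu\ge\epsilon^2K^2$ outside $Z$, and hence $D_\mu\ge\alpha(1-\epsilon^2)\epsilon^2K^2$ everywhere. This exceeds $C$ for large $K$. **Q.E.D.**

The threshold does not depend on the noise distribution. The best-move condition in part (a) is met by the optimized agent order of [Ber21].

For single-agent groups, we always have
$$0<\theta\le1/m.$$
To see this, let $P_\ell$ be the $H$-orthogonal projection on $V_{\{\ell\}}$, so that $\theta=\min_{\|e\|=1}\max_\ell\|P_\ell e\|^2$. The map $e\mapsto(P_1e,\ldots,P_me)$ is injective, so $\theta>0$, and by dimension it is onto the product of the subspaces. Choose unit vectors $a_\ell\in V_{\{\ell\}}$. By averaging over their signs, we may assume $\|\sum_\ell a_\ell\|^2\le m$. The vector $e$ with $P_\ell e=a_\ell$ for all $\ell$ satisfies $e'H\sum_\ell a_\ell=m$. Hence $\|e\|^2\ge m$, and $\theta\le1/m$.

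In particular, part (b) applies to every linear-quadratic problem with $B$ of full column rank once $\alpha>1/m$.

**Example 4.1 (Independent Linear-Quadratic Systems)**

Let each agent control its own system and incur its own quadratic cost, with $B$ of full column rank. Then $H$ is block diagonal and $\theta=1/m$. If all groups of $j$ agents are allowed, then $\theta=j/m$.

Here the threshold $1/m$ is exact for the original fixed-order algorithm, for every $m$. Indeed, compare the choice of agent $\ell$ with setting its component of $e$ to zero. By Eq. (4.1), the squared norm of the chosen component, plus the discounted expected loss that follows, is at most $\alpha\Delta_k$. Adding these bounds and using Eq. (1.3) gives $\Delta_{k+1}\le m\alpha\Delta_k$.

Thus for $\alpha<1/m$ the algorithm converges geometrically from every base policy with bounded loss. For $\alpha>1/m$ it can stay arbitrarily far from optimal, although the agents' problems are unrelated.

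## 5. CONTINUOUS AGENT-BY-AGENT OPTIMAL POLICIES

We finally give a form in which the suggestion of [Ber19] is valid for every discount factor. No convexity of $J_\mu$ is assumed.

> **Proposition 5.1: (Continuity Implies Optimality)** Let $w$ be Gaussian with nonsingular covariance, and let $g$ be convex and real-analytic. Then every continuous agent-by-agent optimal policy is optimal.

**Proof:** Let $\mu$ be such a policy, and let $b$ denote constants that may change from line to line. Admissibility and Eq. (1.2) give $|\mu(x)|\le b(1+|x|)$. Convexity and Eq. (1.2) give $|\nabla g|\le b(1+g)^{1/2}$. The Gaussian convolution $W(y)=E\{J_\mu(y+w)\}$ is real-analytic, with $|\nabla W(y)|\le b(1+|y|^2)$. Thus $Q_\mu$ is analytic, and agent-by-agent optimality gives $\nabla_uQ_\mu(x,\mu(x))=0$.

We first show that $J_\mu$ is differentiable, with $\nabla J_\mu(x)=\nabla_xQ_\mu(x,\mu(x))$. Fix $\bar x$, put $\bar u=\mu(\bar x)$, and let
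$$h(x,u)=Q_\mu(x,u)-Q_\mu(\bar x,\bar u)-\nabla_xQ_\mu(\bar x,\bar u)'(x-\bar x).$$
Suppose the claim fails at $\bar x$. By continuity of $\mu$, for some $\epsilon>0$ the point $(\bar x,\bar u)$ lies in the closure of the semianalytic set
$$\big\{(x,u)\mid\nabla_uQ_\mu(x,u)=0,\ h(x,u)^2>\epsilon^2|x-\bar x|^2\big\}.$$
The curve selection lemma [Loj65] states that from any point in the closure of a semianalytic set there starts a curve, analytic at $s=0$, that lies in the set for small $s>0$. Along such a curve $(x(s),u(s))$, we have $dh/ds=(\nabla_xh)'\dot x(s)$, and $\nabla_xh\to0$ as $s\to0$. Analyticity gives $\int_0^s|\dot x|\le2|x(s)-\bar x|$ for small $s$. Hence $|h|\le\epsilon|x(s)-\bar x|$ for small $s$, a contradiction.

Put $\lambda=\nabla J_\mu$. This function is continuous and of at most quadratic growth, so $\nabla W(y)=E\{\lambda(y+w)\}$. Along a trajectory of $\mu$, therefore,
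$$\lambda(x_k)=\nabla_xg(x_k,u_k)+\alpha A'E\{\lambda(x_{k+1})\mid x_k\},\qquad0=\nabla_ug(x_k,u_k)+\alpha B'E\{\lambda(x_{k+1})\mid x_k\}.\tag{5.1}$$
Add $L_0'$ times the second equation to the first, and iterate. Since $A+BL_0$ is stable and $\alpha^kE|x_k|^2\to0$, we obtain
$$\lambda(x_0)=\sum_{k=0}^\infty\alpha^k\big((A+BL_0)'\big)^kE\big\{\nabla_xg(x_k,u_k)+L_0'\nabla_ug(x_k,u_k)\big\}.$$
The Cauchy-Schwarz inequality now gives $|\lambda(x)|\le b(1+J_\mu(x))^{1/2}\le b(1+|x|)$.

Let $(x_k^*,u_k^*)$ be an optimal trajectory with the same initial state and disturbances, and put $d_k=x_k^*-x_k$. Then $d_0=0$, and $d_{k+1}=Ad_k+B(u_k^*-u_k)$ does not depend on $w_k$. Convexity of $g$ and Eq. (5.1) give
$$E\{g(x_k^*,u_k^*)-g(x_k,u_k)\}\ge E\{\lambda(x_k)'d_k\}-\alpha E\{\lambda(x_{k+1})'d_{k+1}\}.$$
Multiply by $\alpha^k$ and sum over $k<N$. The right side becomes $-\alpha^NE\{\lambda(x_N)'d_N\}$. This tends to zero, because $\lambda$ has linear growth and both trajectories have finite cost. Hence $J^*\ge J_\mu$. **Q.E.D.**

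The noise cannot be removed from this proposition.

**Example 5.1 (A Continuous Counterexample Without Noise)**

Let $x_{k+1}=u_k\in\mathbb R^2$, $g(x,u)=|x|^2+|u|^2$, and $\alpha\ge2/3$. Put $\phi(t)=1+\min\{2|t|,1\}$. At the state $x=(x^1,x^2)$, let both agents apply $\phi(x^1-x^2)$. This policy is bounded and Lipschitz, and
$$Q_\mu(x,u)=|x|^2+(1+\alpha)\big(|u|^2+2\alpha\phi(u_1-u_2)^2\big)+\text{constant}.$$
Suppose one agent deviates by $t$ from the common value $s\in[1,2]$. The Q-factor changes by $1+\alpha$ times
$$2st+t^2+2\alpha\big(\phi(t)^2-1\big).$$
This is at least $(8\alpha-4)|t|\ge0$ for $|t|\le1/2$, and at least $6\alpha-4\ge0$ otherwise. Thus $\mu$ is agent-by-agent optimal, while $J_\mu(0)\ge2$ and $J^*(0)=0$.

## 6. CONCLUDING REMARKS

We have shown that the guarantee of agent-by-agent optimality in [Ber19] cannot be strengthened to optimality, or to any approximation factor, by assuming a linear system and a smooth convex or quadratic cost. The propositions of [Ber19] and [Ber20] are unaffected. Indeed, our proofs rely on cost improvement, which prevents the algorithm from accepting the temporary deterioration needed to escape. Positive results come from restricting the policies, either to continuous ones under Gaussian noise, or to those with bounded loss when $\alpha<\theta$.

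The constructions are worst-case. Section 2 uses a simple base policy and a specially chosen, ill-conditioned cost. Sections 3 and 4 take the problem as given and choose the base policy. For a linear-quadratic problem with a linear base policy, all iterates are linear, the Q-factors stay convex, and these obstructions do not arise.

Three cases remain open. We have not treated the boundary $\alpha=\theta$. We have not determined the threshold when $B$ lacks full column rank. Finally, for three or more coupled agents, we do not know whether agent-by-agent PI in a fixed order converges throughout the range $\alpha<\theta$.
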